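# Deciding Indistinguishability with Transitivity and Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bana–Comon logic, one proves the computational security of a protocol with a bounded number of sessions by deriving a ground formula from sound axioms. Koutsos gave a 3-NExpTime decision procedure for a set $\mathsf{Ax}$ of axioms for IND-CCA2 encryption that omits transitivity, and left the case with transitivity open. We assume that message lengths are described by a polynomial-time length function with simple invariance properties, as in his block cipher example.

We give a sound set of rules that derives everything $\mathsf{Ax}$ derives. It contains transitivity, unrestricted case study and function application, and a cancellation rule. Derivability from this set is $\mathsf{C_=P}$-complete, hence decidable in polynomial space. We also show that, if pairs of names have equal lengths, derivability from $\mathsf{Ax}$ and transitivity alone is undecidable.

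## I. Introduction

A computational security proof must account for every probabilistic polynomial-time attacker, which makes such proofs hard to automate. Bana and Comon [2] turn the task into first-order deduction. Messages are terms, the attacker's computations are uninterpreted function symbols, and a predicate $\sim$ stands for indistinguishability. For a bounded number of sessions, a security property becomes a ground formula $\vec u\sim\vec v$, to be derived from computationally sound axioms.

*a) Deciding Security:* Koutsos [1] proved that derivability is decidable for a set $\mathsf{Ax}$ of structural rules and IND-CCA2 axioms. His procedure runs in 3-NExpTime, and he gives no lower bound. To obtain it he restricts the case study and function application rules and leaves out transitivity. He asks whether decidability survives when transitivity is included. To our knowledge, his theorem is still the strongest decidability result for this logic.

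*b) Contributions:* We define a sound set of rules $\mathsf{Ax}^+$ that derives every consequence of $\mathsf{Ax}$, includes transitivity, and lifts both restrictions. It also has a cancellation rule, which subtracts known equivalences from one another. Under the assumptions on lengths of Section II-B, the following problem is complete for the exact counting class $\mathsf{C_=P}\subseteq\mathsf{PSpace}$:

> **Input:** A ground formula $\vec u\sim\vec v$.
> **Question:** Is $\mathsf{Ax}^+\wedge\vec u\not\sim\vec v$ unsatisfiable?

Thus a polynomial-space algorithm accepts every formula that the procedure of [1] accepts, as well as every formula provable with transitivity, and it accepts only computationally valid formulas.

We then answer Koutsos's question negatively. If pairs of names have equal lengths, $\mathsf{Ax}$ with transitivity is undecidable, and so is $\mathsf{Ax}^+$ without its cancellation rule.

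*c) Game Transformations:* Transitivity allows a proof to pass through arbitrary intermediate games. By our second result, no algorithm can tell whether suitable intermediate games exist. The first result avoids the search for them. We write each game as an integer combination of simple games and normalize these independently.

*d) Scope and Limitations:* Our upper bound concerns $\mathsf{Ax}^+$. We do not improve the bound for recognizing exactly the consequences of the weaker set $\mathsf{Ax}$, and we do not claim that $\mathsf{Ax}^+$ derives every computationally valid formula. We describe lengths by a function, whereas [1] has an abstract predicate. Our assumptions cover the concrete instance given there.

*e) Outline:* Sections II and III present the logic and the rules, and Section IV states the results. Sections V and VI characterize derivability in $\mathsf{Ax}^+$, and Section VII determines its complexity. Section VIII proves undecidability, and Section IX discusses related work. The appendices prove soundness and compare our encryption axiom with that of [1].

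## II. The Logic

### A. Syntax and Semantics

Terms are built from an infinite set of names and the following symbols:

- pairs $\langle\cdot,\cdot\rangle$ and projections $\pi_1,\pi_2$;
- keys $\mathsf{pk}(\cdot),\mathsf{sk}(\cdot)$, encryption $\{m\}^r_p$ with randomness $r$, and decryption $\mathsf{dec}(\cdot,\cdot)$;
- $\mathsf{true}$, $\mathsf{false}$, the equality test $\mathsf{eq}$, and the conditional $\mathsf{if}(b,s,t)$;
- $\mathsf z(t)$, the string of zeros as long as $t$, written $\mathbf 0(t)$ in [1];
- *free* symbols, which take messages as arguments and include the adversarial symbols.

A term is *Boolean* if its head is $\mathsf{true}$, $\mathsf{false}$, $\mathsf{eq}$ or a Boolean free symbol, or if it is a conditional with Boolean branches. In formulas, conditions must be Boolean. A *context* is a term with variables. We write $C[t]$ for the substitution of $t$ for the variable $x$. A *renaming* is a permutation of the names.

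In a computational model [2], names are independent uniform strings of length $\eta$, and function symbols are polynomial-time algorithms. Adversarial symbols and the distinguisher share a random tape. The formula $\vec u\sim\vec v$ holds if every polynomial-time distinguisher has negligible advantage between $[\![\vec u]\!]$ and $[\![\vec v]\!]$.

### B. Lengths and Values

We fix a partial function $\ell$ from if-free ground terms to a set of *lengths*. Each length $\lambda$ has a free constant $0_\lambda$ with $\ell(0_\lambda)=\lambda$. We assume:

- **(L1)** $\ell$ is invariant under renamings.
- **(L2)** Replacing in $t$ a plaintext, or an argument of $\mathsf z$, by a term of the same defined length changes neither $\ell(t)$ nor whether it is defined.
- **(L3)** Given $t$ as a directed acyclic graph (DAG), one can compute $0_{\ell(t)}$, or find that $\ell(t)$ is undefined, in polynomial time.

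Consider the rewrite rules

$$
\begin{gathered}
\pi_i\langle x_1,x_2\rangle\to x_i,\qquad \mathsf{eq}(x,x)\to\mathsf{true},\qquad \mathsf{dec}(\{x\}^w_{\mathsf{pk}(y)},\mathsf{sk}(y))\to x,\\
\mathsf z(m)\to\mathsf z(0_\lambda)\quad\text{if }\ell(m)=\lambda\text{ and }m\ne0_\lambda .
\end{gathered}\tag{1}
$$

A *value* is an if-free ground term without redexes. An *atom* is a value other than $\mathsf{true}$ and $\mathsf{false}$. For values $\vec v$ and $f\neq\mathsf{if}$, let $\hat f(\vec v)$ be the value obtained from $f(\vec v)$ by applying a rule at the root, if one applies.

A *world* is a map $\nu$ from values to $\{0,1\}$ with $\nu(\mathsf{true})=1$ and $\nu(\mathsf{false})=0$. The value of a ground term in $\nu$ is defined by

$$
n^\nu=n,\qquad f(\vec t)^\nu=\hat f(\vec t^{\,\nu}),\qquad
\mathsf{if}(b,s,t)^\nu=\begin{cases}s^\nu&\text{if }\nu(b^\nu)=1,\\ t^\nu&\text{otherwise.}\end{cases}
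$$

This definition ignores sorts. A term depends on finitely many atoms and has finitely many values, and these contain only names of the term.

The axioms of [1] use a predicate $\mathsf{EQL}$ for equality of lengths. Whenever we refer to them, we also assume:

- **(L4)** If $\mathsf{EQL}(m,m')$, then all values of $m$ and $m'$ have one and the same defined length.

The block cipher lengths of [1, Appendix II-B] satisfy (L1)–(L4), by induction on terms. Ignoring lengths amounts to taking $\ell$ constant.

A computational model is *suitable* if encryption is IND-CCA2, the first three rules of (1) hold as equations, and if-free terms of the same defined length always denote strings of equal length.

## III. Axioms

All our axioms are Horn clauses. Hence they are inconsistent with $\vec u\not\sim\vec v$ exactly when $\vec u\sim\vec v$ is derivable from their ground instances, read as inference rules.

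### A. Equality and Structural Axioms

The rules $\mathsf{Perm}$, $\mathsf{Restr}$ and $\mathsf{Dup}$ permute, delete and duplicate components, in the same way on both sides of a formula. The rule $\mathsf{Sym}$ exchanges the sides. We also use

$$
\frac{\vec s,\vec w\sim\vec t,\vec w'}{f(\vec s),\vec w\sim f(\vec t),\vec w'}\,\mathsf{FA}
\qquad
\frac{\vec u\sim\vec w\quad\vec w\sim\vec v}{\vec u\sim\vec v}\,\mathsf{Trans}
\qquad
\frac{}{\vec u\sim\sigma\vec u}\,\mathsf{Ren}
$$

$$
\frac{b,\vec s,\vec w\sim b',\vec s\,',\vec w'\qquad b,\vec t,\vec w\sim b',\vec t\,',\vec w'}
{(\mathsf{if}(b,s_i,t_i))_i,\vec w\sim(\mathsf{if}(b',s'_i,t'_i))_i,\vec w'}\,\mathsf{CS}
$$

where $\sigma$ is a renaming. The rule $\mathsf{Eq}$ replaces a component by a term that has the same value in every world.

In place of $\mathsf{Eq}$, Koutsos rewrites modulo a set $R$ of equations. It consists of the first three equations of (1) and the following laws of conditionals:

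- a conditional can be pulled out of a function argument or a condition;
- a test on $\mathsf{true}$ or $\mathsf{false}$, a test with equal branches, and a test repeated directly under itself can be removed;
- two nested tests can be exchanged.

Each equation preserves values, so $\mathsf{Eq}$ subsumes rewriting modulo $R$.

The set $\mathsf{Ax}$ of [1] consists of $\mathsf{Perm}$, $\mathsf{Restr}$, $\mathsf{Dup}$, $\mathsf{Sym}$, rewriting modulo $R$, $\mathsf{FA}$ for $f\ne\mathsf z$, $\mathsf{CS}$ for if-free $b,b'$, and a schema $\mathsf{CCA2}$. We recall that schema in Appendix II. It includes $\mathsf{Ren}$.

### B. Cancellation

Formulas $\vec u_i\sim\vec v_i$, for $0\le i\le p$, are *balanced* if in every world $\nu$ the multisets $\{\vec u_0^{\,\nu},\dots,\vec u_p^{\,\nu}\}$ and $\{\vec v_0^{\,\nu},\dots,\vec v_p^{\,\nu}\}$ are equal. This condition is decidable. For each balanced family we have the rule

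$$
\frac{\vec u_1\sim\vec v_1\quad\cdots\quad\vec u_p\sim\vec v_p}{\vec u_0\sim\vec v_0}\,\mathsf{Cancel}
$$

It is sound because the signed advantages of a distinguisher against the $p+1$ formulas sum to zero. The rule adapts the cancellation condition of comparative probability, due to Kraft, Pratt and Seidenberg [4] and to Scott [5].

### C. Cryptographic Assumptions

With transitivity, an axiom for a single challenge is enough. A name $k$ is *protected* in a term if it occurs only as the argument of $\mathsf{pk}$, or in the key $\mathsf{sk}(k)$ of a subterm $\mathsf{dec}(s,\mathsf{sk}(k))$.

**Definition 1.** Fix distinct names $k,r$ and a length $\lambda$, and let $\alpha^*=\{0_\lambda\}^r_{\mathsf{pk}(k)}$. The *admissible* contexts are generated from $x$, $\mathsf{pk}(k)$ and the names other than $k,r$, by applying any function symbol (including $\mathsf{if}$) and by the following constructions on an admissible $C$:

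1. $\mathsf z(\mathsf{dec}(C,\mathsf{sk}(k)))$;
2. $\mathsf{dec}(C,\mathsf{sk}(k))$, provided that no value of $C[\alpha^*]$ contains $r$;
3. $\mathsf{if}\big(\mathsf{eq}(C,x),\ \mathsf z(\mathsf{dec}(C,\mathsf{sk}(k))),\ \mathsf{dec}(C,\mathsf{sk}(k))\big)$.

The axiom $\mathsf{CCA}$ is $\vec C[\alpha]\sim\vec C[\alpha^*]$, where the contexts $\vec C$ are admissible and $\alpha=\{m\}^r_{\mathsf{pk}(k)}$. Here $m$ is a ground term without $r$, in which $k$ is protected, and all of whose values have length $\lambda$.

Let $\mathsf{Ax}^\circ$ consist of $\mathsf{Perm}$, $\mathsf{Restr}$, $\mathsf{Dup}$, $\mathsf{Sym}$, $\mathsf{FA}$, $\mathsf{CS}$, $\mathsf{Trans}$, $\mathsf{Ren}$, $\mathsf{Eq}$ and $\mathsf{CCA}$, with no restrictions. Let $\mathsf{Ax}^+$ be $\mathsf{Ax}^\circ$ together with $\mathsf{Cancel}$.

**Proposition 1.** *The rules of $\mathsf{Ax}^+$ are valid in every suitable computational model.*

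**Proposition 2.** *Every formula derivable in $\mathsf{Ax}+\mathsf{Trans}$ is derivable in $\mathsf{Ax}^\circ$, and hence in $\mathsf{Ax}^+$.*

The proofs are in Appendices I and II.

### D. An Example

A propositional formula over Boolean atoms will stand for a decision tree that computes it, with leaves $\mathsf{true}$ and $\mathsf{false}$. Equivalent trees are equal modulo $R$, because the laws of conditionals bring them to the same reduced ordered tree.

*Example 1.* Let $h$ be a Boolean adversarial symbol and let $c,c',r_0,k_0$ be distinct names. Put

$$
Y=h\big(\{\langle c,c\rangle\}^{r_0}_{\mathsf{pk}(k_0)}\big),\quad
Y'=h\big(\{\langle c,c'\rangle\}^{r_0}_{\mathsf{pk}(k_0)}\big),\quad
A=Y\wedge\neg Y',\quad A'=Y'\wedge\neg Y .
$$

If the two plaintexts have the same length, then $Y'\sim Y$ follows from $\mathsf{CCA}$, $\mathsf{Sym}$ and $\mathsf{Trans}$. The multisets $\{A,Y'\}$ and $\{A',Y\}$ agree in every world, so $\mathsf{Cancel}$ gives $A\sim A'$. We will see that $\mathsf{Ax}^\circ$ does not derive this formula.

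## IV. Main Results and Difficulties

A language is in $\mathsf{C_=P}$ if some nondeterministic polynomial-time machine has equally many accepting and rejecting runs exactly on the words of the language [9], [10].

**Theorem 1 (Main Result).** *Assume (L1)–(L3). Deciding whether $\mathsf{Ax}^+\wedge\vec u\not\sim\vec v$ is unsatisfiable, for a ground formula $\vec u\sim\vec v$, is $\mathsf{C_=P}$-complete. This holds whether terms are given as trees or as DAGs. Inputs of size $n$ can be decided deterministically in polynomial space and time $2^{O(n\log n)}$.*

**Theorem 2.** *Assume (L1)–(L4), and that $\mathsf{EQL}(\langle a,a\rangle,\langle a,e\rangle)$ holds for all names $a,e$. Every set of ground formulas that contains the consequences of $\mathsf{Ax}+\mathsf{Trans}$ and is contained in those of $\mathsf{Ax}^\circ$ is undecidable. In particular, derivability in $\mathsf{Ax}+\mathsf{Trans}$ is undecidable.*

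A natural approach to Theorem 1 is to erase on both sides every plaintext that can be erased, and to compare the results. There are two obstacles. Whether a plaintext can be erased depends on the branch, because decryptions need guards. Moreover, a branch that allows an erasure may cease to allow it once it is split on a further test, for instance one that mentions the secret key.

We therefore replace branches by signed combinations of *monomials*, which only assert that certain atoms are false. A term has a unique such expansion. A decryption guard also asserts that an atom is false, so erasure maps monomials to monomials.

*Proof Sketch:*

- **Expansions:** the structural rules act linearly on expansions and commute with erasure.
- **Normal forms:** erasure is convergent on monomials. A formula is derivable exactly when the normalized expansions of its sides agree up to renaming each monomial.
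- **Decision procedure:** this agreement is expressed by the vanishing of one signed count.

## V. Expansions and Key Properties

Nothing in this section depends on sorts, except for the remark on Boolean atoms in (E2).

### A. Monomials

A *monomial* is a pair $M=(S;\vec v)$ of a finite set of atoms and a tuple of values, called its *output*. Let $\chi_S(\nu)$ be $1$ if all atoms of $S$ are false in $\nu$, and $0$ otherwise. We identify $M$ with the function $\nu\mapsto\chi_S(\nu)\,\delta_{\vec v}$, where the $\delta_{\vec v}$ form the basis of a free abelian group.

Monomials are linearly independent. Indeed, in a nontrivial combination of the $\chi_S$, choose a minimal $S$ with nonzero coefficient. The combination is nonzero in the world whose false atoms are exactly $S$.

The *expansion* $P(\vec t)$ is the unique integer combination of monomials equal to $\nu\mapsto\delta_{\vec t^{\,\nu}}$. To construct it we use the following linear *operators*:

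- permuting, deleting or duplicating output components, where $\mathcal D$ denotes deletion of the first;
- $\mathcal A_f(S;\vec v,\vec w)=(S;\hat f(\vec v),\vec w)$, for $f\ne\mathsf{if}$;
- $\mathcal N(S;b,\vec w)$, which is $0$ if $b=\mathsf{true}$, is $(S;\vec w)$ if $b=\mathsf{false}$, and is $(S\cup\{b\};\vec w)$ otherwise.

We also use the bilinear product $(S;\vec v)\cdot(S';\vec w)=(S\cup S';\vec v,\vec w)$. Evaluating in a world shows that $P(n)=(\emptyset;n)$, that $P(\vec s,\vec t)=P(\vec s)\cdot P(\vec t)$, and that

$$
\begin{aligned}
P(f(\vec s),\vec w)&=\mathcal A_f\,P(\vec s,\vec w),\\
P\big((\mathsf{if}(b,s_i,t_i))_i,\vec w\big)&=(\mathcal D-\mathcal N)\,P(b,\vec s,\vec w)+\mathcal N\,P(b,\vec t,\vec w).
\end{aligned}\tag{2}
$$

So expansions exist. Writing $P(\vec t)=\sum c_{S,\vec v}\,(S;\vec v)$ with nonzero coefficients, we have:

- **(E1)** The outputs that occur are exactly the values of $\vec t$, by linear independence.
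- **(E2)** Only names of $\vec t$ occur. If $\vec t$ is well sorted, the atoms in each $S$ are Boolean.
- **(E3)** $\sum c_{S,\vec v}\,\chi_S=1$.

A family of formulas is balanced exactly when $\sum_iP(\vec u_i)=\sum_iP(\vec v_i)$.

### B. Replacing a Ciphertext

A *challenge* is a value $\alpha=\{m\}^r_{\mathsf{pk}(k)}$, where $k,r$ are distinct names, $r$ does not occur in $m$, and $\ell(m)$ is defined. We put $\alpha^*=\{0_{\ell(m)}\}^r_{\mathsf{pk}(k)}$. Two challenges $\alpha,\beta$ are *alike* if $\alpha^*=\beta^*$.

Let $T_\alpha$ be the set of values $t[\alpha]$, where $t$ is an if-free context without $r$. These are the values in which $r$ occurs only as the randomness of $\alpha$.

**Lemma 1.** *Let $\alpha,\beta$ be alike. The map $\varphi_{\alpha,\beta}:t[\alpha]\mapsto t[\beta]$ is a bijection from $T_\alpha$ to $T_\beta$. It preserves head symbols and $\ell$, and fixes the values without $r$. For $\vec v$ in $T_\alpha$,*

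$$\hat f(\varphi_{\alpha,\beta}\vec v)=\varphi_{\alpha,\beta}\hat f(\vec v)\qquad\text{unless } f(\vec v)=\mathsf{dec}(\alpha,\mathsf{sk}(k)).$$

*Proof.* Since $t$ does not contain $r$, every occurrence of $\alpha$ in $t[\alpha]$ is at an occurrence of $x$. Thus $t\mapsto t[\alpha]$ is injective, and so is $t\mapsto t[\beta]$. The terms $t[\alpha]$ and $t[\beta]$ have the same head, and the same length by (L2).

Consider a position of $t$ not labelled $x$. A rule of (1) applied there can look inside the substituted ciphertext only at a subcontext $\mathsf{dec}(x,t')$. It then applies, for both $\alpha$ and $\beta$, exactly when $t'=\mathsf{sk}(k)$.

In all other cases, applicability depends only on head symbols, lengths, and equalities between instances of subcontexts. These agree for $\alpha$ and $\beta$, and the two results are instances of one context. This proves the equation. Since $\alpha$ and $\beta$ are values, it also shows that $t[\alpha]$ is a value exactly when $t[\beta]$ is. ∎

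**Definition 2.** Let $\alpha=\{m\}^r_{\mathsf{pk}(k)}$ be a challenge. A monomial $M=(S;\vec v)$ is *$\alpha$-safe* if:

- **(S1)** all terms in $S$ and $\vec v$ belong to $T_\alpha$;
- **(S2)** $k$ is protected in these terms;
- **(S3)** whenever $\mathsf{dec}(s,\mathsf{sk}(k))$ occurs in them, other than as the argument of $\mathsf z$, and $s$ contains $r$, we have $\mathsf{eq}(s,\alpha)\in S$.

We then write $M/\alpha$ for $\varphi_{\alpha,\alpha^*}M$.

We allow $\alpha$ not to occur in $M$, in which case $M/\alpha=M$. If $M$ is $\alpha$-safe, $\alpha$ and $\beta$ are alike, and $k$ is protected in $\beta$, then $\varphi_{\alpha,\beta}M$ is $\beta$-safe. For (S3), note that decryptions inside $\beta$ do not contain $r$.

**Lemma 2.** *Products of $\alpha$-safe monomials are $\alpha$-safe. If $M$ is $\alpha$-safe and $\mathcal O$ is an operator, then either $\mathcal OM=\mathcal O(M/\alpha)=0$, or $\mathcal OM$ is $\alpha$-safe and $\mathcal O(M/\alpha)=(\mathcal OM)/\alpha$.*

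*Proof.* Products and operators other than $\mathcal A_f$ create no new term and remove nothing from $S$, so these cases follow from Lemma 1.

For $\mathcal A_f$, no output component is $r$, $k$ or $\mathsf{sk}(k)$. Hence no new decryption under $\mathsf{sk}(k)$ is formed, and the exception in Lemma 1 does not arise. If a rule fires, the result is $\mathsf{true}$, a term $\mathsf z(0_\lambda)$, a component of a pair, or the plaintext of a ciphertext whose key is not $\mathsf{pk}(k)$. In the last two cases the extracted subterm was not an argument of $\mathsf{pk}$, $\mathsf{sk}$, $\mathsf{dec}$ or $\mathsf z$, nor a randomness. It therefore inherits (S1)–(S3). ∎

### C. Admissible Contexts

In the next two lemmas, $k,r,\lambda$ and $\alpha^*$ are as in Definition 1.

**Lemma 3.** *If the contexts $\vec C$ are admissible, every monomial of $P(\vec C[\alpha^*])$ is $\alpha^*$-safe.*

*Proof.* We use induction on contexts. The base cases are immediate. Tuples and function symbols are handled by (2) and Lemma 2.

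For the three constructions of Definition 1, take a monomial $(S;s)$ of $P(C[\alpha^*])$. Put $d=\widehat{\mathsf{dec}}(s,\mathsf{sk}(k))$ and $e=\mathsf{eq}(s,\alpha^*)$. The new expansion is obtained by replacing $(S;s)$ with, respectively:

1. $(S;\hat{\mathsf z}(d))$;
2. $(S;d)$;
3. $(S;\hat{\mathsf z}(d))$ if $s=\alpha^*$, and otherwise $(S;\hat{\mathsf z}(d))+(S\cup\{e\};d)-(S\cup\{e\};\hat{\mathsf z}(d))$.

If $d$ is the plaintext of $s$, it inherits (S1)–(S3). Otherwise $d=\mathsf{dec}(s,\mathsf{sk}(k))$ is the only new decryption, and it respects (S1) and (S2). It respects (S3) because it is the argument of $\mathsf z$, or comes with the atom $e$, or (in case 2) does not contain $r$, by (E1). ∎

The plaintext $m$ in $\mathsf{CCA}$ is itself an admissible context. So $k$ is protected in all monomials of $P(m)$.

**Lemma 4.** *Let $\alpha=\{m\}^r_{\mathsf{pk}(k)}$ be as in $\mathsf{CCA}$, let $\nu$ be a world, and put $\varphi=\varphi_{\alpha^*,\alpha^\nu}$. Let $\omega$ be a world with $\omega(a)=\nu(\varphi a)$ for all $a\in T_{\alpha^*}$. Then, for every admissible $C$,*

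$$C[\alpha]^\nu=\varphi\big(C[\alpha^*]^\omega\big).$$

*Proof.* By Lemma 3 and (E1), the value $C[\alpha^*]^\omega$ lies in $T_{\alpha^*}$ and differs from $\mathsf{sk}(k)$. We use induction on $C$. The base cases are immediate. A symbol other than $\mathsf{if}$ is handled by Lemma 1. A conditional takes the same branch on both sides, by the hypothesis on $\omega$.

For the three decryption constructions, let $s$ be the value in $\omega$ of the decrypted term. If $s\neq\alpha^*$, Lemma 1 applies to $\mathsf{dec}$, $\mathsf z$ and $\mathsf{eq}$, and the guard, if present, has the same truth value on both sides. If $s=\alpha^*$, we are in case 1 or 3, and both sides evaluate to $\mathsf z(0_\lambda)$. ∎

## VI. Normal Forms and Derivability

### A. The Invariant

Let $\mathcal K$ be the group generated by the differences $M-\sigma M$, for renamings $\sigma$, and $M-M/\alpha$, for $\alpha$-safe $M$.

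**Proposition 3.** *If $\mathsf{Ax}^+$ derives $\vec u\sim\vec v$, then $P(\vec u)-P(\vec v)\in\mathcal K$.*

*Proof.* We use induction on the derivation. By (L1), expansions and operators commute with renamings, which settles $\mathsf{Ren}$. Together with Lemma 2, this shows that operators map $\mathcal K$ into $\mathcal K$. That settles $\mathsf{Perm}$, $\mathsf{Restr}$ and $\mathsf{Dup}$, and also $\mathsf{FA}$ and $\mathsf{CS}$ by (2). The rule $\mathsf{Eq}$ does not change expansions. For $\mathsf{Sym}$, $\mathsf{Trans}$ and $\mathsf{Cancel}$, it suffices that $\mathcal K$ is a group.

For $\mathsf{CCA}$, write $P(m)=\sum d_{U,\mu}(U;\mu)$ and $P(\vec C[\alpha^*])=\sum c_{S,\vec v}(S;\vec v)$. For a value $\mu$ of $m$, let $\alpha_\mu=\{\mu\}^r_{\mathsf{pk}(k)}$ and $\varphi_\mu=\varphi_{\alpha^*,\alpha_\mu}$. Given $\nu$, put $\mu=m^\nu$ and choose $\omega$ as in Lemma 4. Then $\chi_S(\omega)=\chi_{\varphi_\mu S}(\nu)$, so that lemma gives

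$$\delta_{\vec C[\alpha]^\nu}=\sum c_{S,\vec v}\;\chi_{\varphi_\mu S}(\nu)\;\delta_{\varphi_\mu\vec v}.$$

The function $\sum_Ud_{U,\mu}\chi_U$ is the indicator of the worlds in which $m$ has value $\mu$. Therefore

$$P(\vec C[\alpha])=\sum d_{U,\mu}\,c_{S,\vec v}\;(U\cup\varphi_\mu S;\ \varphi_\mu\vec v).$$

The atoms of $U$ do not contain $r$, and $k$ is protected in $U$ and in $\mu$. By Lemma 3, each monomial in this sum is therefore $\alpha_\mu$-safe, and is congruent to $(U\cup S;\vec v)$ modulo $\mathcal K$. Finally, $\sum_{U,\mu}d_{U,\mu}(U\cup S;\vec v)=(S;\vec v)$ by (E3). ∎

### B. Convergence

Write $M\to M/\alpha$ if $M$ is $\alpha$-safe, $\alpha$ occurs in $M$, and $\alpha\ne\alpha^*$.

**Proposition 4.** *The relation $\to$ is convergent. A reduction from $M$ has at most as many steps as $M$ has names.*

*Proof.* Consider the names that occur as the randomness of a ciphertext whose plaintext is not a constant $0_\lambda$. By (S1), each step removes one name from this set, and it adds none. This gives the bound.

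For local confluence, suppose that steps are possible at distinct challenges $\alpha$ and $\beta$, with keys $k_\alpha,k_\beta$ and randomness $r_\alpha,r_\beta$. Both occur in $M$. By (S1), $r_\alpha\ne r_\beta$, and neither name equals $k_\alpha$ or $k_\beta$. Also $\beta\in T_\alpha$. Put $\varphi=\varphi_{\alpha,\alpha^*}$ and $\beta'=\varphi\beta$. By Lemma 1, $\beta'$ is a challenge, and $\beta$ and $\beta'$ are alike. We check that $M/\alpha$ is $\beta'$-safe.

- Each occurrence of $r_\beta$ in $M/\alpha$ comes from an occurrence of $\beta$ not inside $\alpha$, and that occurrence has become $\beta'$.
- Occurrences of $k_\beta$ outside $\alpha^*$ keep the symbols above them. Inside $\alpha^*$, this name can only be the argument of $\mathsf{pk}$.
- A decryption to which (S3) applies has the form $\mathsf{dec}(\varphi s,\mathsf{sk}(k_\beta))$, where (S3) applied to $\mathsf{dec}(s,\mathsf{sk}(k_\beta))$ in $M$. The atom $\mathsf{eq}(s,\beta)$ has become $\mathsf{eq}(\varphi s,\beta')$.

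So $M/\alpha$ reduces in at most one step to $(M/\alpha)/\beta'$. This is $M$ with the outermost occurrences of $\alpha$ and $\beta$ replaced by $\alpha^*$ and $\beta^*$. By symmetry, $M/\beta$ reduces to the same monomial. Newman's lemma concludes. ∎

Let $\mathrm{nf}(M)$ be the normal form of $M$, and extend $\mathrm{nf}$ linearly. It commutes with renamings.

*Example 2.* Suppose that $\mathsf{sk}(k_2)$ and $n$ have defined lengths, and consider

$$\big(\emptyset;\ \{\mathsf{sk}(k_2)\}^{r_1}_{\mathsf{pk}(k_1)},\ \{n\}^{r_2}_{\mathsf{pk}(k_2)},\ n\big).$$

At first only the first plaintext can be erased. This makes $k_2$ protected, and then the second can be erased too.

### C. From Reductions to Proofs

Let $M=(\{a_1,\dots,a_q\};\vec v)$, with the $a_j$ Boolean. Define the tuple $\vec g_M$ whose $i$-th component is

$$\mathsf{if}(a_1,\mathsf{false},\dots\mathsf{if}(a_q,\mathsf{false},v_i)\dots).$$

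**Lemma 5.** *If $M\to M'$ or $M'=\sigma M$, then $\mathsf{Ax}^\circ$ derives $\vec g_M\sim\vec g_{M'}$.*

*Proof.* The second case follows from $\mathsf{Ren}$ and $\mathsf{Eq}$.

Let $M=(S;\vec v)$ and $M'=M/\alpha$. Each term of $M$ has the form $t[\alpha]$. Consider the subcontexts $\mathsf{dec}(s,\mathsf{sk}(k))$ of $t$ that contain $x$ and are not the argument of $\mathsf z$. Let $t^\sharp$ be obtained by replacing them, bottom-up, with construction 3 of Definition 1. By (S1) and (S2), $t^\sharp$ is admissible.

Call the corresponding atoms $\mathsf{eq}(s[\alpha],\alpha)$ the *guards* of $t$. They belong to $S$, by (S3). In a world where the guards of $t$ are false, $t^\sharp[\alpha]$ has value $t[\alpha]$, by induction on $t$.

Build $\vec C$ as $\vec g_M$ is built, with $t^\sharp$ in place of each $t[\alpha]$. In a world where all atoms of $S$ are false, $\vec C[\alpha]$ has value $\vec v$. In any other world, choose a true atom $t[\alpha]\in S$ for which $t$ has the fewest occurrences of $\mathsf{dec}$. The contexts of its guards have fewer, so these guards are false. The test $t^\sharp[\alpha]$ is then true, and every component of $\vec C[\alpha]$ has value $\mathsf{false}$.

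Thus $\vec C[\alpha]$ and $\vec g_M$ agree in all worlds. The same argument applies to $\vec C[\alpha^*]$ and $\vec g_{M'}$. Since $\alpha$ occurs in $M$, the name $k$ is protected in its plaintext. We conclude by $\mathsf{CCA}$ and $\mathsf{Eq}$. ∎

**Proposition 5.** *$\mathsf{Ax}^+$ derives $\vec u\sim\vec v$ if and only if the coefficients of $\mathrm{nf}(P(\vec u)-P(\vec v))$ sum to zero on every renaming class of monomials. One application of $\mathsf{Cancel}$, at the root, is enough.*

*Proof.* By Proposition 4, each generator of $\mathcal K$ satisfies the condition. So the condition is necessary, by Proposition 3.

Conversely, assume the condition and put $\Delta=P(\vec u)-P(\vec v)$. Reduce each monomial of $\Delta$ to normal form, and rename it to a fixed representative of its class. The results cancel, so

$$\Delta=\sum_j\pm(M_j-M_j'),$$

where $M_j\to M'_j$ or $M'_j$ is a renaming of $M_j$. By (E2) and Lemma 1, the sets of atoms of these monomials are Boolean. Lemma 5 therefore derives each $\vec g_{M_j}\sim\vec g_{M'_j}$.

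Let $\mathcal F$ be the linear map that overwrites every output component with $\mathsf{false}$. Then

$$P(\vec g_M)=M-\mathcal FM+(\emptyset;\mathsf{false},\dots,\mathsf{false}),$$

and $\mathcal F\Delta=0$ by (E3). Hence

$$\Delta=\Delta-\mathcal F\Delta=\sum_j\pm\big(P(\vec g_{M_j})-P(\vec g_{M'_j})\big).$$

Using $\mathsf{Sym}$ to adjust signs, we obtain derivable formulas $\vec u_j\sim\vec v_j$ with $P(\vec u)+\sum_jP(\vec u_j)=P(\vec v)+\sum_jP(\vec v_j)$. This is the side condition of $\mathsf{Cancel}$. ∎

## VII. Decision Procedure

We now prove Theorem 1.

*a) Enumerating Monomials:* We describe a nondeterministic polynomial-time machine. Each run returns a monomial and a weight in $\{-1,0,1\}$.

1. Choose $\vec u$ with weight $1$, or $\vec v$ with weight $-1$.
2. Traverse its DAG bottom-up, keeping a set of atoms and one value for each visited node. A name has itself as value. At a symbol $f\neq\mathsf{if}$, apply $\hat f$. At a conditional, choose one of the three summands $\mathcal D$, $-\mathcal N$, $\mathcal N$ of (2), and update the atoms and the weight accordingly. A zero summand gives weight $0$. At the end, keep the values of the roots as output.
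3. Normalize the resulting monomial.
4. Choose a permutation $\sigma$ in the symmetric group $\Gamma$ on the names of the input, and apply it.

By (2), the weighted sum of the results is

$$Q=\sum_{\sigma\in\Gamma}\sigma\,\mathrm{nf}\big(P(\vec u)-P(\vec v)\big).$$

We store values in one maximally shared DAG. Step 2 adds a bounded number of nodes for each input node. In step 3, each candidate challenge is a node, and (S1)–(S3) can be checked on the DAG. There are at most $n$ reductions, and each adds at most one constant.

The constants also stay small. Undo the replacements of plaintexts and of arguments of $\mathsf z$ by constants. By (L2), this shows that every length we compute is the length of a DAG with $O(n)$ nodes over the input symbols and $\mathsf{true}$. Its constant has polynomial size by (L3). So each run takes polynomial time.

*b) Upper Bound:* Two monomials over the input names are renamings of each other exactly when they lie in the same $\Gamma$-orbit. The coefficient $Q_M$ is the order of the stabilizer of $M$ times the sum of the coefficients of $\mathrm{nf}(P(\vec u)-P(\vec v))$ on the orbit of $M$. By Proposition 5, the formula is derivable exactly when

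$$\sum_MQ_M^2=0.$$

To compute this sum, guess two runs. If they return the same monomial and the product of their weights is nonzero, accept when the product is $1$ and reject when it is $-1$. Otherwise, branch into one accepting and one rejecting run. The number of accepting runs minus the number of rejecting runs is $\sum_MQ_M^2$. So the problem is in $\mathsf{C_=P}$.

There are at most $(2\cdot3^n\,n!)^2$ pairs of runs. Enumerating them gives the stated space and time bounds.

*c) Lower Bound:* By the parsimonious Cook–Levin reduction, it is $\mathsf{C_=P}$-hard to decide whether two propositional formulas $F,G$ in the same $p\geq1$ variables have equally many satisfying assignments (see [9]). Take a unary Boolean adversarial symbol $g$ and distinct names $a_i,b_i$. Put

$$u_F=F(g(a_1),\dots,g(a_p))\wedge\bigwedge_{i\le p}\big(g(a_i)\oplus g(b_i)\big).$$

By nesting conditionals in condition position, we write $u_F$ as a tree of polynomial size whose only possible values are $\mathsf{true}$ and $\mathsf{false}$.

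For $\xi\in\{0,1\}^p$, let $H_\xi$ equal $\delta_{\mathsf{true}}-\delta_{\mathsf{false}}$ on the worlds with $\nu(g(a_i))=\xi_i$ and $\nu(g(b_i))=1-\xi_i$ for all $i$, and $0$ elsewhere. Then

$$P(u_F)=(\emptyset;\mathsf{false})+\sum_{\xi\models F}H_\xi.$$

The $H_\xi$ are renamings of one another, by exchanging some $a_i$ with $b_i$. Each has exactly one monomial with $2p$ atoms and output $\mathsf{true}$, with coefficient $(-1)^p$. No ciphertext occurs, so all monomials are normal. By Proposition 5, $u_F\sim u_G$ is derivable exactly when $F$ and $G$ have equally many satisfying assignments. ∎

## VIII. Undecidability Without Cancellation

A *domino system* is a finite nonempty ordered set of tiles, with horizontal and vertical compatibility relations. Berger [12] proved that it is undecidable whether such a system tiles $\mathbb Z^2$. By compactness, a system that does not tile $\mathbb Z^2$ fails to tile some finite square.

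We construct a formula that $\mathsf{Ax}+\mathsf{Trans}$ derives if there is no tiling, and that $\mathsf{Ax}^\circ$ does not derive if there is one. This proves Theorem 2.

### A. The Formula

We use unary Boolean adversarial symbols $g,h,\mathsf{sel}$, and a binary one $p_\tau$ for each tile $\tau$. For pairwise distinct names, put

$$X(a,r,k)=g\big(\{\langle a,a\rangle\}^r_{\mathsf{pk}(k)}\big),\qquad X'(a,e,r,k)=g\big(\{\langle a,e\rangle\}^r_{\mathsf{pk}(k)}\big).$$

Define $Y(a,r,k)$ and $Y'(a,e,r,k)$ in the same way, with $h$ in place of $g$. Without arguments, $Y,Y',A,A'$ are as in Example 1.

Names serve as coordinates, and $X(a,r,k)$ says that $r$ follows $a$. Let $\mathrm{tile}(a,b)$ be the first $\tau$ for which $p_\tau(a,b)$ is true, or the last tile if there is none. Let $\mathit{Ok}(a,r,b)$ be the propositional formula saying that

- $\mathrm{tile}(a,b)$ and $\mathrm{tile}(r,b)$ are horizontally compatible, and
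- $\mathrm{tile}(b,a)$ and $\mathrm{tile}(b,r)$ are vertically compatible.

Fix two further names $n_1,n_2$. The *grid names* are all names except $n_1,n_2,c,c',r_0,k_0$. For five distinct grid names, put

$$\mathit{Bad}=\big(\neg X(a,r,k)\wedge\neg X'(a,e,r,k)\big)\vee\big(X(a,r,k)\wedge\neg \mathit{Ok}(a,r,b)\big).$$

A *copy* of $\mathit{Bad}$ is its image under a permutation of the grid names. For formulas $F,G$ without $n_1,n_2$, define

$$\langle\!\langle F,G\rangle\!\rangle=\big(\mathsf{sel}(n_1)\wedge\neg\mathsf{sel}(n_2)\wedge F\big)\vee\big(\neg\mathsf{sel}(n_1)\wedge\mathsf{sel}(n_2)\wedge G\big).$$

We think of $F$ and $G$ as the contents of two registers. The formula of the reduction is

$$\langle\!\langle A,\mathit{Bad}\rangle\!\rangle\sim\langle\!\langle A',\mathit{Bad}\rangle\!\rangle.\tag{3}$$

Where $\mathit{Bad}$ holds, the second register will provide the room to turn $A$ into $A'$ without cancellation.

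### B. A Derivation When There Is No Tiling

**Lemma 6.** *Let $B,F,G$ be propositional formulas, and let $\rho$ fix every atom of $B$. Suppose that either*

1. *$\rho$ is a renaming; or*
2. *$\rho$ replaces $\beta=\{\langle a,a\rangle\}^r_{\mathsf{pk}(k)}$ by $\beta'=\{\langle a,e\rangle\}^r_{\mathsf{pk}(k)}$, where $a,e,r,k$ are distinct, and in $B$ and $F$ the name $r$ occurs only in $\beta$ and the name $k$ only in $\mathsf{pk}(k)$.*

*Then $\mathsf{Ax}$ derives $(B\wedge F)\vee(\neg B\wedge G)\sim(B\wedge\rho F)\vee(\neg B\wedge G)$.*

*Proof.* Modulo $R$, write each side as a decision tree for $B$ with $F$, $\rho F$ or $G$ at its leaves. Apply $\mathsf{CS}$ along this tree, whose tests are if-free. The remaining goals have the forms $\vec b,G\sim\vec b,G$ and $\vec b,F\sim\vec b,\rho F$.

The first is an instance of $\mathsf{Ren}$, and so is the second in case 1. In case 2, the rules $\mathsf{FA}$, $\mathsf{Perm}$ and $\mathsf{Dup}$ reduce the second to $\vec w\sim\vec w$ or to $\vec w,\beta\sim\vec w,\beta'$. Here $\vec w$ does not contain $r$, and contains $k$ only in $\mathsf{pk}(k)$. Both formulas are instances of $\mathsf{CCA2}$. ∎

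We use two consequences. First, the lemma applies inside either register when $\rho$ does not involve $n_1,n_2$: add the selector of that register to $B$.

Second, if $F+G=F'+G'$ as integer-valued functions, then

$$\langle\!\langle F,G\rangle\!\rangle\sim\langle\!\langle F',G'\rangle\!\rangle\tag{4}$$

is derivable. Indeed, wherever $F\ne F'$ the two registers have been exchanged. So we take $B=F\oplus F'$, and let $\rho$ exchange $n_1$ and $n_2$.

For a formula $E$ over the grid names, put

$$\mathit{St}(E)=\langle\!\langle(E\wedge A')\vee(\neg E\wedge A),\ \mathit{Bad}\rangle\!\rangle.$$

Write $E\approx E'$ if $\mathsf{Ax}+\mathsf{Trans}$ derives $\mathit{St}(E)\sim\mathit{St}(E')$. This is an equivalence relation, and deriving (3) means showing $\mathsf{false}\approx\mathsf{true}$.

**Lemma 7.** *If $E\oplus E'$ implies a finite disjunction of copies of $\mathit{Bad}$, then $E\approx E'$.*

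*Proof.* Both $E$ and $E'$ are obtained from $E\wedge E'$ by adding disjoint pieces, each of which implies one copy. So we may assume that $E'=E\vee D$, where $D$ is disjoint from $E$ and implies one copy of $\mathit{Bad}$.

Rename the second register to that copy. Where $D$ holds, the registers now contain $(A,\mathsf{true})$. We change them there, and nowhere else, as follows:

$$(A,\mathsf{true})\ \leadsto\ (Y,\neg(Y\wedge Y'))\ \leadsto\ (Y',\neg(Y\wedge Y'))\ \leadsto\ (A',\mathsf{true}).$$

The first and last changes preserve the sum of the registers, so they are instances of (4). The middle one is case 2 of Lemma 6, with $F=Y$ and $B=\mathsf{sel}(n_1)\wedge\neg\mathsf{sel}(n_2)\wedge D$. It applies because $D$ contains neither $r_0$ nor $k_0$. Finally, rename the second register back. ∎

**Proposition 6.** *If there is no tiling of $\mathbb Z^2$, then $\mathsf{Ax}+\mathsf{Trans}$ derives (3).*

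*Proof.* Suppose that $\{0,\dots,N\}^2$ cannot be tiled. Take distinct grid names $a_0,\dots,a_N,b_0,\dots,b_N,e,k$. Let $X_1,\dots,X_{2N}$ be the atoms $X(a_{i-1},a_i,k)$ for $i=1,\dots,N$, followed by the atoms $X(b_{i-1},b_i,k)$. Let $X'_j$ be the corresponding primed atoms, with second name $e$. The randomness of $X_j$ does not occur in $X_i$ or $X'_i$ for $i<j$.

We prove the following by downward induction on $j$:

> If $E,D$ are formulas in the atoms $X_i,X'_i$ with $i\le j$, and $D$ implies $X_1\wedge\dots\wedge X_j$, then $E\approx E\vee D$.

Let $j=2N$. If all $X_i$ were true and all copies of $\mathit{Bad}$ over our names were false, then $(i,i')\mapsto\mathrm{tile}(a_i,b_{i'})$ would tile the square. So $D$ implies a finite disjunction of copies, and Lemma 7 applies.

Assume the claim for $j$, and let $E,D$ satisfy its hypotheses for $j-1$. Then

$$
\begin{aligned}
E&\approx E\vee(D\wedge X_j)&&\text{by the induction hypothesis,}\\
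&\approx E\vee(D\wedge X'_j)&&\text{by Lemma 6 in the first register,}\\
&\approx E\vee(D\wedge X'_j)\vee(D\wedge X_j)&&\text{by the induction hypothesis,}\\
&\approx E\vee D&&\text{by Lemma 7.}
\end{aligned}
$$

The last line uses that $\neg X_j\wedge\neg X'_j$ implies a copy of $\mathit{Bad}$. For $j=0$, the claim gives $\mathsf{false}\approx\mathsf{true}$. ∎

### C. A Countermodel When There Is a Tiling

Fix a tiling $\Theta$ of $\mathbb Z^2$. Let $W$ be the set of worlds for which some map $d$ from names to $\mathbb Z$ satisfies the following, for all instances of the atoms concerned:

- **(W1)** $p_\tau(a,b)$ is true exactly when $\tau=\Theta(d(a),d(b))$;
- **(W2)** if $X(a,r,k)$ is true, then $d(r)=d(a)+1$;
- **(W3)** $X(a,r,k)$ or $X'(a,e,r,k)$ is true;
- **(W4)** if $Y'(a,e,r,k)$ is true, so is $Y(a,r,k)$.

The set $W$ is invariant under renamings, and $\mathit{Bad}$ and $A'$ are false throughout $W$.

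By *default*, atoms of the forms $X,Y'$ are false, and atoms of the forms $X',Y$ are true. Taking $d=0$ and the default everywhere gives worlds of $W$ in which $A$ holds, with arbitrary values for the selectors.

**Lemma 8.** *Let $\alpha,\beta$ be alike challenges, and let $\nu\in W$. There is $\nu'\in W$ with $\nu'(\varphi_{\alpha,\beta}v)=\nu(v)$ for all $v\in T_\alpha$.*

*Proof.* Let $r$ be the common randomness, and let $d$ be a witness for $\nu$. The equation defines $\nu'$ on $T_\beta$, and makes it agree with $\nu$ on values without $r$. Among the atoms in (W1)–(W4) that contain $r$, only $g(\beta)$ and $h(\beta)$ can lie in $T_\beta$. We are free to choose the others.

If $g(\beta)$ has the form $X(a,r,k)$ or $X'(a,e,r,k)$, redefine $d(r)$ as $d(a)+1$. In the second case, also make $X(a,r,k)$ true. Give their default to all remaining unassigned atoms of the forms $X,X',Y,Y'$. Define the atoms $p_\tau$ containing $r$ by (W1), and complete $\nu'$ arbitrarily.

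Constraints that do not mention $r$ are unaffected. Among the others, (W1) holds by construction, and:

- (W2): the only atom of the form $X$ that contains $r$ and can be true is the atom $X(a,r,k)$ above, for which we adjusted $d(r)$.
- (W3): the primed atom contains $r$, so it is true unless it is $g(\beta)$. In that case we made the unprimed atom true.
- (W4): the primed atom contains $r$, so it is false unless it is $h(\beta)$. In that case the unprimed atom contains $r$ and is true by default. ∎

**Proposition 7.** *If there is a tiling of $\mathbb Z^2$, then $\mathsf{Ax}^\circ$ does not derive (3).*

*Proof.* A *test* is a context $F(\vec x)$ without names, not necessarily well sorted. A tuple $\vec u$ *passes* $F$ if $\nu(F(\vec u)^\nu)=1$ for some $\nu\in W$. We show by induction that the two sides of a formula derivable in $\mathsf{Ax}^\circ$ pass the same tests.

The cases $\mathsf{Sym}$, $\mathsf{Trans}$ and $\mathsf{Eq}$ are immediate. The case $\mathsf{Ren}$ follows from the invariance of $W$. For $\mathsf{Perm}$, $\mathsf{Restr}$, $\mathsf{Dup}$ and $\mathsf{FA}$, a test on the conclusion yields a test on the premise by composition.

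For $\mathsf{CS}$, a side of the conclusion passes $F$ exactly when that side of the first premise passes $\mathsf{if}(y,F(\vec x),\mathsf{false})$, or that side of the second passes $\mathsf{if}(y,\mathsf{false},F(\vec x))$. Here $y$ stands for the condition.

For $\mathsf{CCA}$, the context $C=F(\vec C)$ is admissible. If $\nu$ and $\omega$ are related as in Lemma 4, then $\nu(C[\alpha]^\nu)=\omega(C[\alpha^*]^\omega)$. It therefore suffices to find a related world in $W$ in each direction.

- Given $\nu\in W$, Lemma 8 applied to $\alpha^\nu$ and $\alpha^*$ provides $\omega\in W$.
- Given $\omega\in W$, Lemma 8 applied to $\alpha^*$ and $\alpha^\omega$ provides $\nu\in W$. The two worlds agree on values without $r$, so $\alpha^\nu=\alpha^\omega$, and they are related as required.

Finally, the left side of (3) passes the test $x$, and the right side does not. ∎

Propositions 6 and 7 prove Theorem 2. Applied to any domino system that has a tiling, the last proof also shows that $\mathsf{Ax}^\circ$ does not derive the formula $A\sim A'$ of Example 1.

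## IX. Related Works

The closest work is that of Koutsos [1], from which we take the signature, the equations $R$, the guarded decryptions and the problem itself. His proof commutes rules and eliminates cuts in order to bound the terms in a derivation. We do not use those results. The logic and its structural rules originate in [2], and single-challenge IND-CCA2 axioms appear in Bana and Chadha [3]. For reachability properties in the Bana–Comon approach, decidability was obtained in [14]. The provers Squirrel [16] and CryptoVampire [17] handle richer settings, by interaction or by first-order proof search.

Erasing plaintexts one at a time is the idea behind the patterns of Abadi and Rogaway [6], in particular in Micciancio's coinductive formulation [7]. Our relation $\to$ applies that idea to monomials, which carry tests and decryption guards. Passing from branches to monomials is Möbius inversion, used in the same way to pass between induced and ordinary subgraph densities [8].

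Combining exponentially many equalities by a sum of squares relies on the standard closure properties of gap functions [10]. Watson [11] proves $\mathsf{C_=P}$-completeness for several exact properties of samplable distributions. Barthe, Jacomme and Kremer [15] study equivalence of probabilistic programs over finite fields. Those problems concern exact distributions, and do not involve an encryption assumption. The use of a register that is borrowed and then restored, in Lemma 7, is in the spirit of catalytic computation [18].

## X. Conclusion

Under our assumptions on lengths, adding transitivity to Koutsos's axioms makes derivability undecidable. A larger sound system, which also has cancellation, is $\mathsf{C_=P}$-complete.

The exact complexity of $\mathsf{Ax}$ itself remains open. It is also natural to ask which other cryptographic assumptions give a convergent reduction on monomials.

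## Appendix I. Soundness

*Proof of Proposition 1.* The rules $\mathsf{Perm}$, $\mathsf{Restr}$, $\mathsf{Dup}$ and $\mathsf{FA}$ apply the same efficient computation to both sides. The rule $\mathsf{Ren}$ preserves distributions, and $\mathsf{Sym}$ and $\mathsf{Trans}$ are immediate. For $\mathsf{CS}$, the signed advantage against the conclusion is the sum of two signed advantages against the premises: run the distinguisher only when the condition is true, respectively false. These arguments are standard [2].

*a) Equality and Cancellation:* Fix a suitable model, a security parameter and the random tapes. Define a world by $\nu(v)=1$ if and only if $[\![v]\!]=1$. The rules (1) preserve interpretations, so $[\![t]\!]=[\![t^\nu]\!]$ by induction on $t$. This proves $\mathsf{Eq}$.

For a balanced family, it follows that the multisets of the $[\![\vec u_i]\!]$ and of the $[\![\vec v_i]\!]$ coincide. So every distinguisher $\mathcal B$, with its tape fixed, satisfies

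$$\sum_{i=0}^p\mathcal B([\![\vec u_i]\!])=\sum_{i=0}^p\mathcal B([\![\vec v_i]\!]).$$

Taking expectations, its advantage against the conclusion of $\mathsf{Cancel}$ is at most the sum of its advantages against the premises. Since $p$ does not depend on $\eta$, this sum is negligible.

*b) Encryption:* From a distinguisher for an instance of $\mathsf{CCA}$, we build an IND-CCA2 adversary. It receives $[\![\mathsf{pk}(k)]\!]$, and samples the adversarial tape and the names other than $k,r$. Before requesting a challenge, it can use the decryption oracle to compute any term without $r$ in which $k$ is protected.

For each use of construction 2 on a context $C$, and each of the finitely many values $s$ of $C[\alpha^*]$, it computes and stores $[\![s]\!]$ and its decryption. This is possible by Lemma 3 and the side condition. It then submits $[\![m]\!]$ and $[\![0_\lambda]\!]$, which have equal length, and receives a ciphertext $\gamma$.

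It now evaluates $\vec C$ bottom-up, with $x=\gamma$. In constructions 1 and 3, it returns $[\![\mathsf z(0_\lambda)]\!]$ if the argument equals $\gamma$, and uses the decryption oracle otherwise. In construction 2, Lemma 4 shows that every value of $C[\alpha]$ is also a value of $C[\alpha^*]$, because the latter values do not contain $r$. So for either challenge bit the argument is one of the stored strings, whose decryption is known.

The adversary thus samples $[\![\vec C[\alpha]]\!]$ or $[\![\vec C[\alpha^*]]\!]$ exactly, and has the advantage of the distinguisher. ∎

## Appendix II. The CCA2 Axioms of Ax

We restate the schema of [1, Appendix II]. An instance has a finite set $K$ of key names, distinct names $r_1,\dots,r_p$ outside $K$, and a sequence of variables called *handles*, one for each oracle call. A term over names and handles is *public* if it contains no $r_i$, and contains names of $K$ only as arguments of $\mathsf{pk}$. Substitutions $\theta_0,\theta_1$ are defined along the sequence.

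- The $i$-th encryption handle $y_i$ has a key $k_i\in K$ and public terms $m_i^0,m_i^1$ over earlier handles, with $\mathsf{EQL}(m_i^0\theta_0,m_i^1\theta_1)$. We put $y_i\theta_b=\{m_i^b\theta_b\}^{r_i}_{\mathsf{pk}(k_i)}$. Let $\lambda_i$ be the length given by (L4).
- A decryption handle has a key $k\in K$, a public argument $t$ over earlier handles, and a list $y_{j_1},\dots,y_{j_q}$ of earlier encryption handles, called its guards. Writing $d=\mathsf{dec}(t,\mathsf{sk}(k))$, its image is
$$\mathsf{if}\big(\mathsf{eq}(t,y_{j_1}),\mathsf z(d),\dots\mathsf{if}(\mathsf{eq}(t,y_{j_q}),\mathsf z(d),d)\dots\big)\theta_b .$$

Define $\theta_*$ in the same way, with the plaintext of each $y_i$ replaced by $0_{\lambda_i}$. The guards of a decryption must include every $y_i$ such that $k_i=k$ and $r_i$ occurs in the $R$-normal form of $t\theta_*$. The axiom is $\vec w\theta_0\sim\sigma(\vec w\theta_1)$, for public terms $\vec w$ and a renaming $\sigma$.

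This presentation fixes three conventions. Earlier oracle answers are referred to by their handles. Both sides use the same names $r_i$, any difference being absorbed by $\sigma$. The dummy plaintext written $0$ in the guard condition of [1] is read as the constant of the appropriate length.

In [1] the guards are also sorted, which does not affect values, and there are further restrictions on where $\mathsf z$ and $\mathsf{if}$ may occur. The proof below does not need these restrictions. The instances used in Lemma 6 satisfy them.

*Proof of Proposition 2.* Only $\mathsf{CCA2}$ needs an argument. We follow the usual hybrid proof of multi-user security [13], checking that the guards remain sufficient at each step.

Let $\theta^{(i)}$ use the plaintext $m_j^0$ for $j\le i$, and $0_{\lambda_j}$ for $j>i$. Thus $\theta^{(0)}=\theta_*$ and $\theta^{(p)}=\theta_0$. Consider the statement:

> $(G_i)$ If $j>i$, and a decryption handle with key $k_j$ and argument $t$ lacks the guard $y_j$, then no value of $t\theta^{(i)}$ contains $r_j$.

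The guard condition gives $(G_0)$, because rewriting modulo $R$ preserves values.

Assume $(G_{i-1})$, and put $\alpha=y_i\theta_0$ and $\alpha^*=y_i\theta_*$. For a public term $t$, define a context $C_t$ by unfolding the handles as $\theta^{(i)}$ does, except that $y_i$ becomes $x$. In each decryption that has the guard $y_i$, move that guard to the last position. Then $C_t[\alpha]$ agrees with $t\theta^{(i)}$ in every world, and $C_t[\alpha^*]$ agrees with $t\theta^{(i-1)}$.

By induction along the handles, $C_t$ is admissible for $k_i,r_i,\lambda_i$. Other encryptions, and decryptions under other keys, are ordinary function applications. In a decryption under $k_i$, the branches headed by $\mathsf z$ are construction 1. The innermost decryption is covered by construction 3 if $y_i$ is a guard, and otherwise by construction 2, thanks to $(G_{i-1})$.

The plaintext of $\alpha$ does not contain $r_i$, has $k_i$ protected, and has only values of length $\lambda_i$. So $\mathsf{CCA}$ and $\mathsf{Eq}$ derive

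$$\vec w\theta^{(i)}\sim\vec w\theta^{(i-1)}.$$

Moreover, by Lemma 4, every value of $t\theta^{(i)}$ is obtained from a value of $t\theta^{(i-1)}$ by replacing $\alpha^*$ with a value of $\alpha$. No value of $\alpha$ contains a name $r_j$ with $j>i$. This proves $(G_i)$, and the induction continues.

By transitivity we derive $\vec w\theta_0\sim\vec w\theta_*$. The same argument gives $\vec w\theta_1\sim\vec w\theta_*$. The rules $\mathsf{Sym}$, $\mathsf{Ren}$ and $\mathsf{Trans}$ complete the derivation. ∎
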